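\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RSS}{\operatorname{RSS}}

\title{Optimal detection of a drifting periodicity in time varying AR(1)--processes, and its computational cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Starting from the periodic locally stationary model of \cite{BD}, we test for a seasonal component in the coefficient of an AR$(1)$ process observed at $N$ times. The seasonal profile is unknown and slowly varying. The period is unknown, may grow with $N$, and drifts smoothly. We determine the minimax separation rate up to a constant factor. Whenever periodicity improves this rate, a sign test attains it with only two moments on the noise. For each $d$, a version of the test runs in time $N^Ce^{Cd}$, and we prove that no polynomial of degree $d$ in the data detects a component weaker by more than a constant factor. For long periods, this threshold at $d=\log N$ can exceed the minimax rate by a power of $N$.
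\end{abstract}

\section{Introduction}
Locally stationary processes, surveyed in \cite{dah}, describe time series whose dynamics change slowly. Bardet and Doukhan \cite{BD} added seasons to these dynamics. Their model is
\begin{equation}\label{AR}
X_t=a_tX_{t-1}+\xi_t,\qquad 1\le t\le N,\qquad X_0=0,
\end{equation}
where $a_t$ is the value at $t/N$ of one of $T$ smooth curves, chosen according to $t$ modulo $T$. For a fixed and known $T$ they proved central limit theorems for kernel estimators under low moment conditions. They also noted the loss caused by a large $T$, and proposed without a consistency proof to select an unknown $T$ by cross-validation (Remarks 2.2 and 2.4 of \cite{BD}).

Before such a model is fitted, one has to decide whether there is any periodicity. The period of many natural cycles, such as breathing, is neither known nor constant. We therefore study
\begin{equation}\label{model}
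a_t=f\Big(\frac tN\Big)+\eps\, g\Big(\frac t\ell,\tau(t)\Big).
\end{equation}
Here $f$ is a smooth trend and $\eps$ is the strength of the seasonal component. The \emph{profile} $g(v,\cdot)$ is $T$-periodic, and its values at the $T$ seasons need not be related to each other. It may change completely over $\ell$ time steps. The \emph{clock} $\tau$ has an unknown speed of H\"older regularity $\rho>1$ in rescaled time, so that the local period $T/\tau'(t)$ is unknown and drifts. The seasonal structure of \cite{BD} corresponds to $\tau(t)=t$, and $\eps=0$ gives an ordinary tvAR$(1)$ process. We ask how small $\eps$ can be for the two to be distinguished, and how much computation this takes.

A constant unknown period is estimated in \cite{VL} for a mean and in \cite{HK} for a diffusion. Evolving periods are treated parametrically in \cite{GH}, by synchrosqueezing in \cite{CCW}, and by time warping of cyclostationary signals in \cite{gar}. For a single sinusoid with drifting frequency, \cite{CCH} and \cite{CP} search over chains of local templates by dynamic programming. This led to the detection thresholds of \cite{maze}, which concern a scalar mean shift along an unknown path in a graph of independent variables. To our knowledge, no detection boundary was available for an unknown profile with many seasons and an unknown clock, and no computational lower bound either.

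The answer takes the following form. Put $m=N^{\rho/(\rho+1)}$. Over $m$ time steps the clock is a polynomial up to a bounded error. For $d\in\{1,2,\ldots,\infty\}$ define
\begin{equation}\label{rate}
D=\min(\ell,m)^{1/\rho},\quad \Lambda_d=\min(\ell,\,Tm,\,dm),\quad Q_d=\frac{TN}{\Lambda_d},\quad
\eps_d^2=\min\Big\{\frac1{\sqrt N},\ \frac{\sqrt{DQ_d}}N\Big\}.
\end{equation}
For Gaussian noise we prove three facts.
\begin{itemize}
\item The minimax separation rate is $\eps_\infty$, with no logarithmic loss.
\item A test running in time $N^Ce^{Cd}$ succeeds when $\eps\ge C\eps_d$.
\item Every polynomial of degree $d$ in the observations fails when $\eps/\eps_d$ is small.
\end{itemize}
Thus a computing budget $e^d$ enters the rate exactly as a loss of stationarity after $dm$ time steps. The third fact belongs to the low-degree method \cite{hop,KWB}. That method has given trade-offs between time and signal strength for sparse principal components \cite{DKWB}, and evidence of computational gaps for multi-frequency synchronisation \cite{KBK,li}.

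The main step is a bound on all moments of the correlation between a randomly warped random profile and an arbitrary bounded sequence (Lemma \ref{moments}). Both lower bounds follow from it.

Section \ref{main} defines the problem and the test and states the theorems. Section \ref{examples} makes the rates explicit. Section \ref{proofs} contains the proofs.

\section{Detection boundary for tvAR(1) processes with a drifting period}\label{main}
\subsection{Definition of the process and of the testing problem}
We write $|v|$ and $|v|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\lceil x\rceil$ for the smallest integer not less than $x$.

\begin{Def}
For $\rho>0$ and $r=\lceil\rho\rceil-1$, the H\"older norm of a function $u$ on an interval is
$$\|u\|_{\mathcal C^\rho}=\sum_{j=0}^r\sup|u^{(j)}|+\sup_{x\ne y}\frac{|u^{(r)}(x)-u^{(r)}(y)|}{|x-y|^{\rho-r}}.$$
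\end{Def}

The numbers $\rho>1$, $\beta>0$, $\gamma>0$, $\alpha\in(0,1)$ and $M\ge1$ are fixed. Positive constants $C$ (large) and $\kappa$ (small) depend only on them and may change from line to line. The integer $T\in[2,N]$, the horizon $\ell\le N$, and $\eps$ and $d$ may all depend on $N$, which is supposed large.

Let $K=\lceil N^{1/(2\gamma)}\rceil$. Let $\mathcal S\subset\R^N$ be the space of polynomials of degree at most $K$, evaluated at the points $t/N$. By Jackson's theorem, if $\|f\|_{\mathcal C^\gamma}\le M$ on $[0,1]$, then
\begin{equation}\label{jackson}
\max_t|f(t/N)-f^*_t|\le CN^{-1/2}\quad\text{for some }f^*\in\mathcal S.
\end{equation}
The null hypothesis $\mathcal H_0$ consists of the sequences $a_t=f(t/N)$ with $\|f\|_{\mathcal C^\gamma}\le M$ and $|a|_\infty\le\alpha$. The alternative $\mathcal H_1(\eps)$ consists of the sequences \eqref{model} satisfying the following conditions.

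\medskip\noindent{\bf Assumption (A$(\eps)$):}
\begin{enumerate}
\item (Contractivity and trend) $|a|_\infty\le\alpha$ and $\|f\|_{\mathcal C^\gamma}\le M$.
\item (Periodicity) $g(v,x+T)=g(v,x)$ and $|g(v,x)-g(v,x')|\le M|x-x'|$ for all real $v,x,x'$.
\item (Local stationarity) $\|g(\cdot,x)\|_{\mathcal C^\beta}\le M$ for all $x$.
\item (Drift) $\tau'(t)=\nu(t/N)$, where $\nu:[0,1]\to[1/2,2]$ and $\|\nu\|_{\mathcal C^\rho}\le M$.
\item (Separation from trends) $|a-c|^2\ge N\eps^2$ for all $c\in\mathcal S$.
\end{enumerate}
Any $T$ seasonal values bounded by $M/2$ satisfy item 2 after linear interpolation. Items 3 and 5 make the maximum of the seasonal component comparable to its root mean square, so very sparse profiles are not covered.

\medskip\noindent{\bf Assumption (B):} The $\xi_t$ are i.i.d.\ with mean $0$, median $0$ and $\E\xi_1^2\le M$. Their density is at most $M$ on $\R$ and at least $1/M$ on $[-1/M,1/M]$.

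\medskip
The risk of a test $\phi$ with values in $\{0,1\}$ is
$$\mathcal R(\phi,\eps)=\sup_{a\in\mathcal H_0}\P_a(\phi=1)+\sup_{a\in\mathcal H_1(\eps)}\P_a(\phi=0).$$
Throughout, we assume that the trend is smooth enough to have
\begin{equation}\label{standing}
D\ge N^{3/\gamma},\qquad\text{which implies } K\le2D^{1/6}.
\end{equation}
For $\ell\ge m$ this reads $\gamma\ge3(\rho+1)$. We have not tried to weaken it. Finally, we set $n=\min(\ell,m)=\min(\Lambda_d,m)$ and note from \eqref{rate} that
\begin{equation}\label{elem}
D^\rho=n,\qquad nD\le N\ \text{ with equality if } n=m,\qquad D\le Q_d.
\end{equation}

\subsection{Construction and first properties of the test}
The test averages the data over equal phases within windows, and adds up the squared averages. These operations are known in astronomy as epoch folding \cite{lea} and semi-coherent search \cite{BC}. The candidate clocks form a Kolmogorov--Tikhomirov net \cite{KT}, explored as a set of paths in the manner of \cite{ADH,CCH}. The use of residual signs is classical \cite{BST}. Let $\eta\in(0,1)$ and $C_0,C_1$ be constants, to be fixed in the proofs.

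\emph{Trend.} Let $\RSS(c)=\sum_t(X_t-c_tX_{t-1})^2$. Choose $\widetilde c$ minimising $\RSS$ over $\{c\in\mathcal S:|c|_\infty\le1\}$ up to an additive error $N^{-1}\sum_tX_t^2$. This convex programme is solvable in polynomial time. Round the coordinates of $\widetilde c$ in a fixed orthonormal basis of $\mathcal S$ to multiples of $N^{-2}$, and call the result $\widehat c$. Then $|\widehat c-\widetilde c|_\infty\le1/N$. Moreover $\widehat c$ lies in a deterministic set $\mathcal N\subset\mathcal S$ of vectors bounded by $2$, with $\log\#\mathcal N\le CK\log N$.

\emph{Candidate clocks.} Put $I=\lceil D/\eta\rceil$, $w=N/I$ and $\Delta=NI^{-\rho-1}$. Cut $(0,N]$ into the $I$ \emph{pieces} $((i-1)w,iw]$. A candidate clock equals $\widetilde\tau(t)=P_i(t/w-i+1)$ on the $i$-th piece. Here $P_i$ is a polynomial of degree at most $\lceil\rho\rceil$ with coefficients in $\Delta\Z\cap[-C_0N,C_0N]$, and the coefficients of $P_{i+1}(x)-P_i(1+x)$ are bounded by $C_0\Delta$.

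\emph{Folding.} If $\Lambda_d\le m$, cut each piece into $\lceil w/(\eta\Lambda_d)\rceil$ equal \emph{windows}. If $\Lambda_d>m$, form windows by grouping $\lfloor\Lambda_d/m\rfloor$ consecutive pieces, the last group being possibly smaller. Cut $\R/T\Z$ into $\lceil T/\eta\rceil$ equal arcs. A candidate clock defines a partition of $\{1,\ldots,N\}$: two times share a cell if they lie in the same window and their images by $\widetilde\tau$ lie in the same arc. Let $\mathfrak P$ consist of all these partitions and of the partition into pieces.

\emph{Statistic.} With $\sgn 0=1$ and $J=\lceil K\log^2N\rceil$, put
$$Y_t(c)=\sgn(X_{t-1})\,\sgn(X_t-c_tX_{t-1}),\qquad
S(c,\mathcal P)=\sum_{G\in\mathcal P}\frac1{\#G}\sum_{\substack{t,t'\in G\\|t-t'|>J}}Y_t(c)Y_{t'}(c).$$
The test $\widehat\phi_d$ rejects when $\max_{\mathcal P\in\mathfrak P}S(\widehat c,\mathcal P)\ge C_1\sqrt{DQ_d}$.

\begin{prop}\label{net}
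For a suitable $C_0$ the following hold, with $C$ independent of $\eta$.
\begin{enumerate}
\item $\#\mathfrak P\le e^{C_\eta D}$, and every $\mathcal P\in\mathfrak P$ has at most $C_\eta Q_d$ cells.
\item Under (A$(\eps)$), there is $\mathcal P\in\mathfrak P$ such that $t\mapsto g(t/\ell,\tau(t))$ oscillates by at most $C\eta^{\beta\wedge1}$ on each cell.
\item For $d<\infty$, the test $\widehat\phi_d$ can be computed in $N^{C_\eta}e^{Cd}$ arithmetic operations.
\end{enumerate}
\end{prop}
So $D$ is the entropy of the clock, and $Q_d$ is the number of degrees of freedom of the folded statistic.

\subsection{Optimality of the test}
\begin{theo}\label{upper}
Let $d\in\{1,2,\ldots,\infty\}$.
\begin{enumerate}
\item Suppose that (B) holds and $DQ_d\le N$. For suitable constants $\eta$, $C_1$ and $C$,
$$\sup_{\eps\ge C\eps_d}\mathcal R(\widehat\phi_d,\eps)\longrightarrow0\qquad(N\to\infty),$$
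uniformly in $T$, $\ell$, $d$ and the law of the noise.
\item Suppose that the noise is $\mathcal N(0,1)$ and $DQ_d>N$, so that $\eps_d=N^{-1/4}$. For each $\delta>0$ there is $C_\delta$ such that the test rejecting when $\RSS(\widetilde c)\ge N+C_\delta\sqrt N$ has risk at most $\delta$, for all large $N$ and all $\eps^2\ge4C_\delta\eps_d^2$.
\end{enumerate}
\end{theo}

Below, $\P_0$ is the law of the data when $a\equiv0$, and $\P_\pi=\int\P_a\,\pi(da)$.

\begin{theo}\label{lower}
Suppose that the noise is $\mathcal N(0,1)$ and that $M\ge M_0(\rho,\beta)$. For large $N$ and each $\eps\le N^{-1/4}$ there is a probability measure $\pi$ on $\mathcal H_1(\eps)$ with the following property. If $\eps\le\kappa\eps_d$, then
\begin{equation}\label{adv}
\big|\E_\pi\Phi-\E_0\Phi\big|\le C\,\frac{\eps}{\eps_d}\,\sqrt{\operatorname{Var}_0\Phi}
\end{equation}
for every polynomial $\Phi(X_1,\ldots,X_N)$ of degree at most $d$. For $d=\infty$ this holds for every $\Phi\in L^2(\P_0)$. In particular, for $\eps\le\kappa\eps_\infty$,
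$$\inf_\phi\mathcal R(\phi,\eps)\ge1-C\eps/\eps_\infty.$$
\end{theo}

Together, the two theorems show that $\eps_\infty$ is the minimax separation rate for Gaussian noise. When $DQ_\infty\le N$, it is also the minimax rate when the noise law is unknown within (B).

\begin{Rem}
For finite $d$, \eqref{adv} is an unconditional statement about polynomials. It is not a lower bound on the running time of all algorithms. That reading rests on the low-degree heuristic \cite{hop,KWB}, which identifies degree $d$ with time $e^d$ up to logarithmic factors in the exponent, and which fails for some algebraically structured problems. Under that heuristic, our tests are nearly optimal for every computing budget.
\end{Rem}

\begin{Rem}
The case $\rho\le1$ brings no further exponent. The alternative then contains those of all $\rho'>1$, and $\eps_\infty$ tends to $N^{-1/4}$ in exponent as $\rho'\downarrow1$. The proof of Theorem \ref{upper}.2 uses no periodicity. The boundary is therefore $N^{-1/4+o(1)}$.
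\end{Rem}

\section{Explicit rates in two typical cases}\label{examples}
\subsection{A profile which evolves on the scale of the sample}
For $\ell=N$, formula \eqref{rate} becomes
$$\eps_d^2=\min\Big\{\frac1{\sqrt N},\ \frac1m\sqrt{\frac T{\min(d,\,T,\,N/m)}}\Big\}.$$
Without a computing constraint, the number of seasons has no effect on the rate until $T$ reaches $N^{1/(\rho+1)}$. In polynomial time, that is for $d\asymp\log N$, it has an effect as soon as $T\gg\log N$. The table gives the case $\rho=2$, $T=N^\theta$.

\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
&$0\le\theta\le1/3$&$1/3\le\theta\le2/3$&$2/3\le\theta\le1$\\\hline
$\eps_\infty^2$&$N^{-2/3}$&$N^{\theta/2-5/6}$&$N^{-1/2}$\\\hline
$\eps_d^2$ for $d\asymp\log N$, up to logarithms&$N^{\theta/2-2/3}$&$N^{-1/2}$&$N^{-1/2}$\\\hline
\end{tabular}
\end{center}

The two rows differ by a power of $N$ for all $0<\theta<2/3$. At $\theta=1/3$, a component with $\eps^2\asymp N^{-2/3}$ is detectable. Yet polynomials of logarithmic degree gain at most a logarithm over the residual variance test, which ignores periodicity.

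\subsection{Seasonal curves in a fixed H\"older ball}
In \cite{BD} the regularity of the seasonal curves is not tied to their amplitude. This corresponds to $\ell=N\eps^{1/\beta}$, for which the curves $u\mapsto\eps g(Nu/\ell,x)$ stay in a fixed ball of $\mathcal C^\beta([0,1])$. The condition $\eps\ge\eps_d$ is then equivalent to
$$\eps\ge\min\Big\{N^{-1/4},\ \max\Big[\min(\eps',\eps''),\ \Big(\frac T{m^2\min(d,T)}\Big)^{1/4}\Big]\Big\},$$
where
$$\eps'=\Big(\frac T{N^{2-1/\rho}}\Big)^{\frac\beta{4\beta+1-1/\rho}},\qquad \eps''=\Big(\frac T{mN}\Big)^{\frac\beta{4\beta+1}}.$$
The theorems apply as long as \eqref{standing} holds. For comparison, the classical chi-square calculation \cite{IS} with a known clock and $TN/\ell$ degrees of freedom gives $(T/N^2)^{\beta/(4\beta+1)}$.

\section{Proofs}\label{proofs}
\noindent{\it Proof of Proposition \ref{net}.}
We have $D/\eta\le I\le2D/\eta$. By \eqref{elem}, $\Delta\ge(\eta/2)^{\rho+1}$, the windows have length at most $\eta\Lambda_d$, and there are at most $5N/(\eta\Lambda_d)$ of them.

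1. There are at most $N^{C_\eta}$ choices for $P_1$, and at most $C$ for $P_{i+1}$ given $P_i$. As $\log N=o(D)$, the first bound follows. The second follows from the numbers of windows and arcs, and from $I\le2Q_d/\eta$.

2. Put $\theta_i(x)=\tau((i-1+x)w)-\tau(0)$. Its derivative of order $\lceil\rho\rceil$ oscillates on $[0,1]$ by at most $Mw(w/N)^\rho=M\Delta$. Let $P_i$ be its Taylor polynomial at $0$, with coefficients rounded to $\Delta\Z$. All derivatives of $\theta_i-P_i$ up to order $\lceil\rho\rceil$ are then bounded by $C\Delta$ on $[0,1]$. Taking $x=1$ shows that the $P_i$ define a candidate clock $\widetilde\tau$, if $C_0$ is large.

If $\Lambda_d>m$, then $\Delta\le\eta$, so $\tau-\widetilde\tau$ oscillates by at most $C\eta$. If $\Lambda_d\le m$, each window lies within a piece, and the oscillation on it is at most $C(\Delta/w)\eta\Lambda_d\le C\eta$, since $\Delta/w=I^{-\rho}\le1/\Lambda_d$. In both cases, two times in one cell satisfy $|t-t'|\le\eta\ell$ and $\operatorname{dist}(\tau(t)-\tau(t'),T\Z)\le C\eta$. Items 2 and 3 of (A$(\eps)$) conclude.

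3. The statistic is a sum over windows, and each term depends on at most $d$ consecutive polynomials $P_i$. Use dynamic programming, with the last polynomial as the state. There are at most $N^{C_\eta}$ states, each with at most $C^d$ continuations. \qed

\medskip
Let $\mathcal F_t=\sigma(\xi_1,\ldots,\xi_t)$. Under (B) and $|a|_\infty\le\alpha$,
\begin{equation}\label{ball}
\E X_t^2\le C,\qquad \P\big(|X_t|\ge1/(4M)\,\big|\,\mathcal F_{t-1}\big)\ge1/2 .
\end{equation}
Markov's inequality for polynomials, together with $K^2=o(N)$, gives for $v\in\mathcal S$
\begin{equation}\label{markov}
|v_t-v_{t'}|\le4K^2|v|_\infty\frac{|t-t'|}N,\qquad\text{hence}\qquad |v|_\infty\le\frac{CK|v|}{\sqrt N}.
\end{equation}
We put $|v|_X^2=\sum_tv_t^2X_{t-1}^2$. All the $O_\P$ terms below are uniform in the parameters.

\begin{lem}\label{pilot}
Under $\mathcal H_0$ and (B), $|\widehat c-a|_X^2=O_\P(K^3)$.
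\end{lem}
\noindent{\it Proof of Lemma \ref{pilot}.}
By \eqref{ball} and Azuma's inequality, with probability tending to one, every run of $\lfloor N/(8K^2)\rfloor$ consecutive times has $|X_{t-1}|\ge1/(4M)$ at a quarter of its times or more. By \eqref{markov}, each $v\in\mathcal S$ satisfies $|v_t|\ge|v|_\infty/2$ on such a run. On this event, $|v|\le CK|v|_X$ for all $v\in\mathcal S$.

The vector $(\xi_tX_{t-1})_t$ is centred with a bounded diagonal covariance matrix, so its projection on $\mathcal S$ has norm $O_\P(\sqrt K)$. The vector $f^*$ of \eqref{jackson} satisfies $|f^*|_\infty\le1$ and $|a-f^*|_X=O_\P(1)$. With $v=\widetilde c-f^*$, the inequality $\RSS(\widetilde c)\le\RSS(f^*)+O_\P(1)$ yields
$$|v|_X^2\le O_\P(\sqrt K)\,|v|+O_\P(1)\,|v|_X+O_\P(1).$$
Thus $|v|_X^2=O_\P(K^3)$, and the rounding error is negligible. \qed

\medskip\noindent{\it Proof of Theorem \ref{upper}.}
For a partition $\mathcal P$, let $\Pi$ be the orthogonal projection on the vectors that are constant on its cells. Let $A$ be $\Pi$ with the entries $|t-t'|\le J$ set to zero. Then $S(c,\mathcal P)=Y(c)^\top AY(c)$. The matrix $A$ is symmetric with non-negative entries and row sums at most one. Hence
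$$\|A\|_{op}\le1,\qquad\|A\|_{HS}^2\le\tr\Pi\le C_\eta Q_d.$$
For a deterministic $c$, put $\delta=a-c$ and let $F_\xi$ be the distribution function of the noise. Then
$$\E[Y_t(c)\mid\mathcal F_{t-1}]=r_t(c):=\sgn(X_{t-1})\big(1-2F_\xi(-\delta_tX_{t-1})\big).$$
By (B), $r_t(c)$ has the sign of $\delta_t$, and
\begin{equation}\label{rt}
\kappa\min(1,|\delta_tX_{t-1}|)\le|r_t(c)|\le2M|\delta_tX_{t-1}|.
\end{equation}

{\bf 1/ Level.} We use the Hanson--Wright inequality \cite{RV}: if $y$ is uniform on $\{-1,1\}^N$ and $A$ has zero diagonal, then $y^\top Ay\le C(\|A\|_{HS}\sqrt x+\|A\|_{op}x)$ with probability at least $1-2e^{-x}$. Let $\mathcal Y$ be the set of sign vectors with $\max_{\mathfrak P}y^\top Ay\ge C_1\sqrt{DQ_d}$. By Proposition \ref{net}.1 and $D\le Q_d$, we can choose $C_1$, depending on $\eta$, so that $2^{-N}\#\mathcal Y\le e^{-3D}$.

Fix $c\in\mathcal N$ and let $L=\prod_t(1+r_t(c)Y_t(c))$, which is positive almost surely. Successive conditioning gives
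$$\E\big[L^{-1}\mathbf 1\{Y(c)=y\}\big]\le2^{-N}\ \text{ for each }y,\qquad \E\Big[L\prod_t(1+r_t(c)^2)^{-1}\Big]=1.$$
By the Cauchy--Schwarz inequality,
$$\P\Big(Y(c)\in\mathcal Y,\ \sum_tr_t(c)^2\le D\Big)\le(e^{-3D}e^D)^{1/2}=e^{-D}.$$
A union bound over $\mathcal N$ and \eqref{rt} give
\begin{equation}\label{level}
\P_a(\widehat\phi_d=1)\le e^{-D/2}+\P_a\big(4M^2|\widehat c-a|_X^2>D\big).
\end{equation}
Under $\mathcal H_0$ this tends to $0$, by Lemma \ref{pilot} and \eqref{standing}.

{\bf 2/ Power.} Let $a\in\mathcal H_1(\eps)$ with $\eps\ge\eps_d$. We show that the statistic is large for all $c\in\mathcal N$ simultaneously, so no property of $\widehat c$ is needed. Fix $c$ and define $u$ by $|\delta|^2=Nu^2$. Then $u\ge\eps$, so $Nu^2\ge\sqrt{DQ_d}\ge D$.

{\bf a.} Write $\delta=\delta'+v$, with $\delta'=a-f^*$ and $v=f^*-c\in\mathcal S$. We have $|\delta'|_\infty\le Cu$. Hence $|v|\le C\sqrt Nu$, and $|v|_\infty\le CKu$ by \eqref{markov}. Let $\Pi_1$ correspond to the partition of Proposition \ref{net}.2, and $\Pi_2$ to the partition into pieces. By \eqref{jackson} and \eqref{markov},
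$$|\delta'-\Pi_1\delta'|_\infty\le(C\eta^{\beta\wedge1}+o(1))u,\qquad|v-\Pi_2v|_\infty\le CK^3u/D=o(u).$$
Let $\mu_t=\E Y_t(c)$. By \eqref{ball}, \eqref{rt} and $|\delta|_\infty\le3$, we have $|\mu_t|\le C|\delta_t|$ for all $t$, and $\mu_t\delta_t\ge\kappa\delta_t^2$ for $t\ge2$. Therefore
$$\kappa Nu^2\le\langle\mu,\delta\rangle\le C\sqrt Nu\,\big(|\Pi_1\mu|+|\Pi_2\mu|\big)+(C\eta^{\beta\wedge1}+o(1))Nu^2.$$
We now fix $\eta$ small. One of the two projections, say $\Pi$, then satisfies $|\Pi\mu|^2\ge\kappa_1Nu^2$, with a constant $\kappa_1>0$. Since $Q_d\le N/D$,
$$|\mu^\top(\Pi-A)\mu|\le(2J+1)|\mu|_\infty^2\tr\Pi\le CJK^2Nu^2/D=o(Nu^2).$$

{\bf b.} Define $\widetilde Y_t$ like $Y_t(c)$, but with the recursion \eqref{AR} restarted from $0$ at time $\max(t-J,0)$. As the noise density is bounded, $\P(\widetilde Y_t\ne Y_t(c))\le C\alpha^J$. Since $N\alpha^J\#\mathcal N\to0$, we may replace $Y(c)$ by $\widetilde Y$ for all $c$ at once. This changes each $\mu_t$ by $O(\alpha^J)$, which does not affect the conclusions of step a.

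The variable $\bar Y_t=\widetilde Y_t-\E\widetilde Y_t$ is bounded by $2$, is $\mathcal F_t$-measurable, and is independent of $\mathcal F_{t-J}$. For martingale differences and $p\ge2$, one has $\|\sum_t\zeta_t\|_p^2\le p\sum_t\|\zeta_t\|_p^2$ (see \cite{rio}). Splitting the times into classes modulo $J$ gives, for $\mathcal F_{t-J}$-measurable $H_t$,
$$\Big\|\sum_tH_t\bar Y_t\Big\|_p^2\le4pJ\sum_t\|H_t\|_p^2.$$
We apply this once to the linear term and twice to the quadratic term. With $p=J$,
$$\big\|2\mu^\top A\bar Y+\bar Y^\top A\bar Y\big\|_p\le CJ\sqrt Nu+CJ^2\sqrt{Q_d}\le CJ^2D^{-1/2}Nu^2=o(Nu^2).$$
By Markov's inequality, $\widetilde Y^\top A\widetilde Y\ge\kappa_1Nu^2/2$ with probability at least $1-e^{-J}$. Also $e^{-J}\#\mathcal N\to0$. So the test rejects with probability tending to one as soon as $\kappa_1N\eps^2\ge2C_1\sqrt{DQ_d}$. This proves item 1.

{\bf 3/ The case $DQ_d>N$.} For Gaussian noise, the centred vectors $(\xi_tX_{t-1})_t$ and $(X_{t-1}^2-\E X_{t-1}^2)_t$ have covariance matrices of bounded operator norm. As $c$ ranges over $\mathcal S$, the vectors $\delta$ and $(\delta_t^2)_t$ stay in fixed spaces of dimension at most $(K+2)^2$. Hence, uniformly over $|c|_\infty\le1$,
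$$\RSS(c)=N+O_\P(\sqrt N)+\sum_t\delta_t^2\,\E X_{t-1}^2+O_\P(K)\,|\delta|.$$
Here $K\le2N^{1/12}$ by \eqref{standing}. Under $\mathcal H_0$, the choice $c=f^*$ gives $\RSS(\widetilde c)\le N+O_\P(\sqrt N)$. Under $\mathcal H_1(\eps)$ we have $|\delta|^2\ge N\eps^2\ge\sqrt N$, and $\E X_{t-1}^2\ge1$ for $t\ge2$. So $\RSS(\widetilde c)\ge N+O_\P(\sqrt N)+N\eps^2/2$ with probability tending to one. \qed

\medskip
We next build the prior of Theorem \ref{lower}. It has three independent sources of randomness: signs in the profile, changes of speed of the clock, and shifts of the clock.

The \emph{blocks} are $B_b=((b-1)n,bn]\cap\{1,\ldots,N\}$, for $1\le b\le\lceil N/n\rceil$. An \emph{epoch} is a group of $k=\lceil\ell/n\rceil$ consecutive blocks, so that $\ell\le kn\le2\ell$. The time $t$ lies in epoch $\iota(t)=\lceil t/(kn)\rceil$. We fix three smooth functions:
\begin{itemize}
\item $\chi:\R\to[0,1]$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$;
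\item $h:\R\to[0,1]$, $1$-periodic, zero near the integers and equal to $1$ on $[1/8,7/8]$;
\item $\psi=\psi_0''$, where $\psi_0\ne0$ is compactly supported in $(0,1)$.
\end{itemize}
For a compactly supported $\varphi$, we write $\varphi_T(x)=\sum_{j\in\Z}\varphi(x-jT)$. For $0\le j\le j_*=\lfloor\log_2D\rfloor$ and $i\in\Z$, put
$$w_j=2^jN/D,\qquad\chi_{j,i}(t)=\chi(t/w_j-i),\qquad\sigma_j=\kappa_0\,2^{j(1+\rho)/2}/n.$$
By \eqref{elem}, $n\le w_j\le N$.

Let $\lambda$ be the density of the average of four independent uniform variables on $[-1,1]$. It is of class $\mathcal C^2$ on $\R$. Take independent variables $Z_{j,i}$ and $Z'_{j,i}$ with density $\lambda$, and independent uniform signs $\zeta_{\iota,s}$. Define
\begin{align}
\tau(t)&=\sqrt2\,t+\sum_{j,i}\sigma_jZ_{j,i}\,(t-iw_j)\chi_{j,i}(t)+\mathbf 1\{\ell>m\}\,\kappa_0\sum_{j,i}2^jZ'_{j,i}\,\chi_{j,i}(t),\label{clock}\\
a_t&=C_2\,\eps\,h\Big(\frac t{kn}\Big)\sum_{s=1}^T\zeta_{\iota(t),s}\,\psi_T(\tau(t)-s).\label{prior}
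\end{align}
Since $(N/w_j)^\rho=n2^{-j\rho}$, level $j$ contributes at most $C\kappa_02^{-j(\rho-1)/2}$ to $\|\nu-\sqrt2\|_{\mathcal C^\rho}$. For small $\kappa_0$, item 4 of (A$(\eps)$) therefore holds \emph{for all values} of $Z$ and $Z'$ in $[-1,1]$.

The sum over $s$ in \eqref{prior} has modulus $|\psi_1(\tau(t))|$. Since $\sqrt2$ is irrational, compactness gives an integer $r$ with $\inf_x\max_{1\le t\le r}|\psi_1(x+\sqrt2t)|>0$. For small $\kappa_0$, any $r$ consecutive times thus include one with $|\psi_1(\tau(t))|\ge\kappa$. Also, $h(t/(kn))=1$ on long intervals covering a fixed fraction of $(0,N]$. We can therefore fix $C_2$ so that always
\begin{equation}\label{energy}
|a|^2\ge2N\eps^2.
\end{equation}
Items 1--3 of (A$(\eps)$) then hold with $f=0$, provided $M\ge M_0(\rho,\beta)$. Item 5 will be obtained by conditioning.

In the next two lemmas, $\varphi$ is one of the functions $\psi_0'$, $\psi$, $\psi'$. The vector $y\in\R^N$ is deterministic with $|y|_\infty\le1$, and the variables $Z'$ are frozen at arbitrary values in $[-1,1]$. The fold of $y$ on the block $B_b$ is
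$$F_b(x)=\sum_{t\in B_b}y_t\,\varphi_T(\tau(t)-x),\qquad\text{with energy}\qquad W_b=\sum_{s=1}^TF_b(s)^2.$$
Since $1/2\le\tau'\le2$, we have $|F_b(s)|\le C(1+n/T)$. Also $\sum_s|F_b(s)|\le Cn$. Hence
\begin{equation}\label{Wmax}
W_b\le Cn(1+n/T).
\end{equation}

\begin{lem}\label{oneblock}
Suppose that $\chi_{j,i}=1$ on $B_b$. Conditionally on all variables other than $Z_{j,i}$, the expectation of $W_b$ is at most $Cn\big(1+1/(\sigma_jT)\big)$.
\end{lem}
\noindent{\it Proof of Lemma \ref{oneblock}.}
From $F_b(s)^2\le2\int_{s-1}^s(F_b^2+F_b'^2)$ we get
$$W_b\le2\sum_{t,t'\in B_b}y_ty_{t'}\Psi_T(\tau(t)-\tau(t')),\qquad\Psi(z)=\int\big(\varphi(x+z)\varphi(x)+\varphi'(x+z)\varphi'(x)\big)dx.$$
Both $\varphi$ and $\varphi'$ are derivatives of smooth functions supported in $(0,1)$. Hence $\Psi=\Xi''$ for a smooth $\Xi$ supported in $(-1,1)$.

Let $\tau_z$ be the clock obtained when $Z_{j,i}=z$. On $B_b$, the difference $\tau_z(t)-\tau_z(t')$ is affine in $z$ with slope $\sigma_j(t-t')$. We integrate against $\lambda$, either directly or after two integrations by parts. This gives
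$$\big|\E\Psi_T(\tau(t)-\tau(t'))\big|\le C\min\Big(1,\frac1{\sigma_j^2(t-t')^2}\Big)\int_{-1}^1\sum_{l\in\Z}\mathbf 1\{|\tau_z(t)-\tau_z(t')-lT|<1\}\,dz.$$
Fix $z$, $t'$ and $l$. As $1/2\le\tau_z'\le2$, at most five values of $t$ contribute, and they satisfy $|t-t'|\ge|l|T/4$. The sum over $t$ is thus at most $C\sum_l\min(1,(\sigma_jlT)^{-2})\le C(1+1/(\sigma_jT))$. It remains to sum over $t'$. \qed

\medskip
The next lemma bounds the chance that the random clock keeps in step with a given sequence over many blocks. It adapts the idea of unpredictable paths from \cite{BPP}, as used in \cite{maze}. Put
$$W=\sum_bW_b,\qquad U=\frac{nw_0}T=\frac{nN}{DT}.$$

\begin{lem}\label{allblocks}
For all $p\ge1$, $\|W\|_p\le C(N+pU)$.
\end{lem}
\noindent{\it Proof of Lemma \ref{allblocks}.}
If $T>n$, this follows from \eqref{Wmax}. Otherwise put $V_b=TW_b/(Cn^2)$, with $C$ such that $V_b\le1$. We claim that for $0=b_0<b_1<\cdots<b_r$,
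\begin{equation}\label{product}
\E\prod_{l=1}^rV_{b_l}\le\prod_{l=1}^r\big(q_0+q(b_l-b_{l-1})\big),\quad q_0=\frac{CT}n,\quad q(x)=C\min\Big\{1,\Big(\frac{w_0}{nx}\Big)^{\frac{1+\rho}2}\Big\}.
\end{equation}
Let $x=b_r-b_{r-1}$. If $(x-1)n<3w_0$, use $V_{b_r}\le1\le q(x)$. Otherwise, take the largest $j$ with $3w_j\le(x-1)n$, and an $i$ with $\chi_{j,i}=1$ on $B_{b_r}$. Then $j\le j_*$ and $2^j\ge nx/(12w_0)$. The function $\chi_{j,i}$ vanishes on the blocks of index at most $b_{r-1}$, so the earlier factors do not depend on $Z_{j,i}$. By Lemma \ref{oneblock}, integrating this variable replaces $V_{b_r}$ by at most $CT/n+C/(n\sigma_j)\le q_0+q(x)$. Induction on $r$ gives \eqref{product}.

Since $\rho>1$, we have $\sum_{x\ge1}q(x)\le Cw_0/n$. Choose $\vartheta=\kappa n/w_0\le1$ with $2\vartheta\sum_xq(x)\le1/2$. Using $e^{\vartheta V_b}\le1+2\vartheta V_b$,
$$\E e^{\vartheta\sum_bV_b}\le\sum_{r\ge0}\ \sum_{b_1<\cdots<b_r}\ \prod_{l=1}^r2\vartheta\big(q_0+q(b_l-b_{l-1})\big).$$
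Expand the product, and fix the set of blocks at which the term $q_0$ is chosen. The origin and each of these blocks are followed by a possibly empty run of $q$-factors. The total weight of such a run is at most $\sum_{r\ge0}2^{-r}=2$. Consequently
$$\E e^{\vartheta\sum_bV_b}\le2(1+4\vartheta q_0)^{\lceil N/n\rceil}\le2e^{8\vartheta q_0N/n}.$$
It follows that $\|\sum_bV_b\|_p\le8q_0N/n+Cp/\vartheta$. Multiplying by $Cn^2/T$ gives the result. \qed

\begin{lem}\label{moments}
Let $a$ be given by \eqref{clock}--\eqref{prior}. For every deterministic $y$ with $|y|_\infty\le1$ and every $p\ge1$,
$$\|\langle a,y\rangle\|_p\le C\,\eps\,p\,\sqrt{N+U\min(p,k,T)}.$$
\end{lem}
\noindent{\it Proof of Lemma \ref{moments}.}
We may assume $p\ge2$ and absorb $h$ into $y$. Put
$$R_b[\varphi,y]=\sum_{t\in B_b}y_t\sum_{s=1}^T\zeta_{\iota(t),s}\,\varphi_T(\tau(t)-s)=\sum_{s=1}^T\zeta_{\iota,s}F_b(s),$$
where $\iota$ is the epoch containing $B_b$. We must bound $R=\sum_bR_b[\psi,y]$.

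If $\ell\le m$, then $k=1$ and distinct blocks use distinct signs. Khintchine's inequality gives $\|R\|_p^2\le Cp\|W\|_p$, and Lemma \ref{allblocks} concludes. From now on $\ell>m$, so that $n=m$, $w_j=2^jm$ and $U=m^2/T$.

{\bf a. The signs.} Freeze $Z'$ at arbitrary values. We claim that, for each of the three functions $\varphi$,
\begin{equation}\label{square}
\Big\|\Big(\sum_bR_b[\varphi,y]^2\Big)^{1/2}\Big\|_p\le CS_p,\qquad S_p^2=p\big(N+U\min(p,k,T)\big).
\end{equation}
Given the clock, $(R_b)_b=\mathcal M\zeta$ for a matrix $\mathcal M$ with $\|\mathcal M\|_{HS}^2=W$. If $G$ is standard Gaussian, then $\sqrt{\pi/2}\,\E[G\mid\sgn G]$ has the law of $\zeta$. Jensen's inequality and Gaussian concentration therefore bound the conditional $L^p$ norm of $|\mathcal M\zeta|$ by $C(\|\mathcal M\|_{HS}+\sqrt p\,\|\mathcal M\|_{op})$. With Lemma \ref{allblocks}, we get three bounds on the square of the left side of \eqref{square}.
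\begin{itemize}
\item From $\|\mathcal M\|_{op}^2\le W$, it is at most $Cp(N+pU)$.
\item The matrix $\mathcal M$ is block diagonal along the epochs. By \eqref{Wmax}, $\|\mathcal M\|_{op}^2\le Ckm(1+m/T)\le C(N+kU)$. This gives the bound $Cp(N+kU)$.
\item By Cauchy--Schwarz, $|\mathcal M\zeta|^2\le TW$. For $T\le p$ this gives the bound $Cp(N+TU)$.
\end{itemize}
This proves \eqref{square}.

{\bf b. Averaging over one level of shifts.} Let $\E_j$ integrate the variables $Z'$ of levels $0,\ldots,j$, and let $\E_{-1}$ be the identity. Let $\widetilde\E_j$ be the same operator, except that the variables of level $j$ are taken uniform on $[-1,1]$.

At most four variables $Z'_{j,i}$ of level $j$ act on a given block, and one of them acts as the pure shift $\kappa_02^jZ'_{j,i}$. Integrate by parts once or twice in that variable. Since $\lambda$, $\lambda'$ and $\lambda''$ are bounded,
\begin{equation}\label{ibp}
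\big|\E_jR_b[\psi,y]\big|\le C2^{-j}\,\widetilde\E_j\big|R_b[\psi_0',y]\big|,\qquad
\big|\E_jR_b[\psi',y]\big|\le C4^{-j}\,\widetilde\E_j\big|R_b[\psi_0',y]\big|.
\end{equation}
The operator $\widetilde\E_j$ does not depend on $b$, and \eqref{square} holds for all frozen values of $Z'$. Minkowski's inequality thus gives
\begin{equation}\label{mink}
\Big\|\Big(\sum_b\big(\widetilde\E_j|R_b[\psi_0',y]|\big)^2\Big)^{1/2}\Big\|_p\le CS_p.
\end{equation}

{\bf c. Summing over the levels.} Write
$$R=\sum_{j=0}^{j_*}(\E_{j-1}R-\E_jR)+\E_{j_*}R.$$
There are at most $4\cdot2^{j_*}$ blocks. So \eqref{ibp}, \eqref{mink} and Cauchy--Schwarz give $\|\E_{j_*}R\|_p\le CS_p$.

For the other terms we use Pisier's inequality \cite{pis}: for a standard Gaussian vector $G$ and a smooth function $\Phi$,
$$\|\Phi(G)-\E\Phi(G)\|_p\le C\sqrt p\,\big\|\,|\nabla\Phi(G)|\,\big\|_p.$$
A variable with density $\lambda$ is a smooth Lipschitz function of four Gaussian variables, so the inequality also holds for independent variables with density $\lambda$. We apply it to $\E_{j-1}R$ as a function of the $Z'_{j,i}$, conditionally on everything else. We have
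$$\frac{\partial\,\E_{j-1}R}{\partial Z'_{j,i}}=\kappa_02^j\sum_b\E_{j-1}R_b[\psi',y\chi_{j,i}].$$
At most $2^{j+2}$ blocks contribute to this sum. Distinct indices $i$ that are congruent modulo $4$ involve disjoint sets of blocks. With $y^{(e)}=y\sum_{i\equiv e\ (4)}\chi_{j,i}$, which is bounded by one, we obtain
$$|\nabla\E_{j-1}R|^2\le C\,2^{3j}\sum_{e=0}^3\sum_b\big(\E_{j-1}R_b[\psi',y^{(e)}]\big)^2.$$
For $j=0$ we use \eqref{square}. For $j\ge1$ we use the second bound of \eqref{ibp} and \eqref{mink}. In both cases
$$\|\E_{j-1}R-\E_jR\|_p\le C\sqrt p\;2^{3j/2}\,4^{-j}S_p.$$
These bounds are summable in $j$, so $\|R\|_p\le C\sqrt p\,S_p$. \qed

\medskip
Finally we pass from correlations to autoregressive likelihoods. Let $L_a=d\P_a/d\P_0$. Let $L_a^{(j)}$ be its projection in $L^2(\P_0)$ on the Hermite polynomials of total degree $j$.

\begin{lem}\label{likelihood}
Let $|a|_\infty,|a'|_\infty\le\epsilon$, where $\epsilon$ is below a numerical constant, and put $R=\sum_{t\ge2}a_ta'_t$. For all $d\le\infty$,
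$$\sum_{j=1}^d\big|\E_0L_a^{(j)}L_{a'}^{(j)}\big|\le e^{CN\epsilon^4}\sum_{p=0}^d\frac{|R|^p}{p!}-1.$$
\end{lem}
\noindent{\it Proof of Lemma \ref{likelihood}.}
Let $B$ be the matrix with entries $B_{t,t-1}=a_t$ and zeros elsewhere. Under $\P_a$, the data are centred Gaussian with covariance $\mathrm{Id}+\Gamma_a$, where
$$\Gamma_a=\sum_{(i,j)\ne(0,0)}B^i(B^\top)^j,\qquad\|\Gamma_a\|_{op}\le C\epsilon.$$
For $z\in[0,1]$, the Ornstein--Uhlenbeck operator maps $L_a$ to $\sum_jz^jL_a^{(j)}$. This is the likelihood ratio of the covariance $\mathrm{Id}+z^2\Gamma_a$. A Gaussian integral then gives
$$\sum_{j\ge0}z^j\,\E_0L_a^{(j)}L_{a'}^{(j)}=\det(\mathrm{Id}-z^2\Gamma_a\Gamma_{a'})^{-1/2}=\exp\Big(\sum_{r\ge1}\frac{z^{2r}}{2r}\tr\big[(\Gamma_a\Gamma_{a'})^r\big]\Big).$$
A product of an odd number of subdiagonal or superdiagonal matrices has zero trace. Hence $\tr(\Gamma_a\Gamma_{a'})=2R+O(N\epsilon^4)$. Also $|\tr[(\Gamma_a\Gamma_{a'})^r]|\le N(C\epsilon)^{2r}$. The exponent is thus $z^2R+\sum_{r\ge1}e_rz^{2r}$, with $\sum_r|e_r|\le CN\epsilon^4$. Comparing coefficients of the power series gives the lemma. \qed

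\medskip\noindent{\it Proof of Theorem \ref{lower}.}
Let $\pi_0$ be the law of the sequence \eqref{prior}. By \eqref{markov}, the vectors of an orthonormal basis of $\mathcal S$ are bounded by $CK/\sqrt N$. We have $U\le N^2/D^2$ by \eqref{elem}. So, by Lemma \ref{moments} with $p=2$, the projection of $a$ on $\mathcal S$ has expected squared norm at most
$$C\eps^2K^3(1+U/N)=o(N\eps^2).$$
In view of \eqref{energy}, item 5 of (A$(\eps)$) holds with $\pi_0$-probability at least $1/2$. Let $\pi$ be $\pi_0$ conditioned on this event. It is supported on $\mathcal H_1(\eps)$ and does not depend on $d$.

Let $a$ and $a'$ be independent with law $\pi_0$. For $p\le d$ we have $\min(p,k,T)\le2\Lambda_d/n$, and therefore
$$N+U\min(p,k,T)\le N+\frac{2N^2}{DQ_d}\le3\eps_d^{-4}.$$
Put $x=\eps^2/\eps_d^2$. Applying Lemma \ref{moments} conditionally on $a'$, which is bounded by $C\eps$, gives $\|R\|_p\le Cpx$. Thus $\E|R|^p/p!\le(Cx)^p$ for $1\le p\le d$. Moreover $N\eps^4\le x^2$.

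The right side in Lemma \ref{likelihood} is non-negative, and $\pi\otimes\pi\le4\,\pi_0\otimes\pi_0$. With $L_\pi=d\P_\pi/d\P_0$ and $x$ small enough, we conclude that
$$\sum_{j=1}^d\E_0\big(L_\pi^{(j)}\big)^2\le4\Big(e^{Cx^2}\sum_{p\ge0}(Cx)^p-1\Big)\le C'x.$$
If $\Phi$ has degree at most $d$, or if $d=\infty$, then
$$\E_\pi\Phi-\E_0\Phi=\E_0\Big[(\Phi-\E_0\Phi)\sum_{j=1}^dL_\pi^{(j)}\Big].$$
The Cauchy--Schwarz inequality gives \eqref{adv}. The bound on the risk follows by taking $\Phi=\phi$, since $a\equiv0$ belongs to $\mathcal H_0$. \qed

\begin{Rem}
Theorem \ref{upper}.1 does not require knowing the orders of magnitude of $T$ and $\ell$. Run the test for all admissible pairs of powers of two, with $2M$ in place of $M$, and reject if one of these $O(\log^2N)$ tests rejects. They all share $\widehat c$, so by \eqref{level} the level still tends to zero. Rounding $T$ and $\ell$ down to powers of two rescales $g$ and $\tau$ by factors of at most two. The proof of power uses no lower bound on $\tau'$, so only constants are affected.
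\end{Rem}

\begin{Rem}
In \eqref{clock}, $\sqrt2$ may be replaced by any irrational number in $(1/2,2)$. Two such choices give priors whose local periods lie in disjoint intervals. Both mixtures are within $C\eps/\eps_\infty$ of $\P_0$ in total variation. So when $\eps=o(\eps_\infty)$, no method estimates the local period with a vanishing relative error, uniformly over $\mathcal H_1(\eps)$.
\end{Rem}

\end{document}
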